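# A DERIVATIVE-FREE BRACKETING SCHEME OF OPTIMAL ORDER AT SMOOTH NONDEGENERATE MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the best convergence order for univariate minimization with $p$ simultaneous exact function evaluations per iteration, at a nondegenerate minimizer of smoothness $s>2$. For every $p$ and $s$, a globally convergent scheme shrinks a bracketing interval with this order. No method that uses $p$ function values per iteration, deterministic or randomized, has a higher order on the whole smoothness class.

## 1. INTRODUCTION

This paper constructs a bracketing scheme for minimizing a function $f$ of one variable and shows that its convergence order cannot be improved. An iteration consists of at most $p$ simultaneous evaluations of $f$, and arithmetic is exact. For $2<s\le\infty$, put

$$w_j=w_j(s)=\min\{1,\max\{0,s-j\}\},\qquad j=1,2,\dots,$$

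and let $\tau=\tau(p,s)$ be the root greater than one of

$$\tau=\sum_{j\ge1}w_j\,\tau^{-\lfloor j/p\rfloor}. \tag{1}$$

Starting from a bracketing triple, the scheme generates nested intervals whose widths $W_k$ tend to zero. Their common point $\alpha$ satisfies $f'(\alpha)=0$ and $f''(\alpha)\ge0$ if $f$ is $C^2$ nearby. Suppose that $f''(\alpha)>0$ and that $f$ is $C^s$ near $\alpha$, where $s=\infty$ means analytic. When $s$ is supplied to the scheme, we prove that

$$W_k\le q/r^{\tau^k}\quad\text{for every }k,$$

with constants $q$ and $r>1$. A second version needs no knowledge of $s$ and has root order at least $\tau$; that is, $\liminf(\log 1/W_k)^{1/k}\ge\tau$. Conversely, we construct a random strongly convex $C^s$ function on which every method with $p$ evaluations per iteration has, with high probability, error at least $\exp(-C\tau^k)$ for all $k$.

The point of departure is the theorem of Ghosh and Hager [1]. For $f\in C^4$ and $f''(\alpha)>0$, their scheme produces points that converge with root order 2, using two successive evaluations per iteration. One end of their bracket may remain fixed, and their evidence for a remedy is experimental. Under the same hypotheses, two successive evaluations in our scheme give order $\tau(1,4)^2\approx2.148$. This order holds for the whole bracket, and it is optimal. Two simultaneous evaluations give the optimal orders 2 for $C^4$ functions and $1+\sqrt2$ for analytic functions. In general $\tau(p,\infty)=(p+\sqrt{p^2+4})/2$.

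Some of the numbers $\tau(p,s)$ are familiar as local orders of particular iterations. Quadratic interpolation, on which Brent's scheme [2] is built, has order $\tau(1,3)\approx1.325$. Tamir [3] obtained $\tau(1,s)$ for interpolation at $s$ points. In Ref. [4] he obtained $\tau(p,s)$, for $s$ a multiple of $p$, by interpolating $f$ and its first $p-1$ derivatives. Barzilai and Ben-Tal [5] and Cassel [6] treat nonpolynomial interpolants, and the limit $(p+\sqrt{p^2+4})/2$ appears in Ref. [6]. Parallel iterations for zeros are analyzed in Refs [7, 8]. These works compute the local orders of given iterations. Our upper bounds are global, apply to the bracket, use no derivatives, and cover every $p$ and every real $s>2$. For finite $s$ they need only an expansion of $f$ at the single point $\alpha$. We take the speed test and the golden section restart from Ref. [1]. Displacing an estimate on purpose, so that both ends of a bracket move, is a device known from zero finding [9, 10].

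Bounds valid for all methods go back to Brent, Winograd and Wolfe [11], who found the maximal order for computing a simple zero. The closest result that we know for finite smoothness is due to Wang, Chen and Xia [12]. They find the optimal order of deterministic serial methods for the zero of a concave monotone function, given values and slopes, for Hölder smoothness up to four. Like them, we use perturbations of the form polynomial times cutoff. Gaussian measures were used for lower bounds in zero finding by Novak, Ritter and Woźniakowski [13]. Minimization presents an additional difficulty. Points placed symmetrically about $\alpha$ cancel the leading error in an interpolated derivative, so a single iteration can be more accurate than the usual error recurrence predicts. Section 5 shows that such cancellation never raises the order.

## 2. THE BRACKETING RULE AND THE INTERPOLATION ITERATION

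We call $(a,b,c)$ a *bracketing triple* if $a<b<c$ and $f(a)\ge f(b)\le f(c)$. An initial triple is given, and the variable is scaled so that $a_0=0$ and $c_0=1$. Whenever $f$ is evaluated at a point $\beta$, the triple is updated in the usual way. If $\beta\notin(a,c)$ or $\beta=b$, nothing changes. Otherwise, the new middle point is $\beta$ if $f(\beta)<f(b)$ and is $b$ if not. The new endpoints are its two neighbors among $a,b,c,\beta$.

**Lemma 1**

The updates produce bracketing triples with nested intervals, and $b$ is the only point of $(a,c)$ at which $f$ has been evaluated. If the intervals shrink to a point $\alpha$ near which $f$ is $C^2$, then $f'(\alpha)=0$ and $f''(\alpha)\ge0$.

*Proof.* The first statement follows from the rule by induction. The divided differences satisfy $f[a,b]\le0\le f[b,c]$ and $f[a,b,c]\ge0$. They converge to $f'(\alpha)$, $f'(\alpha)$ and $f''(\alpha)/2$, respectively. □

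Our rate estimates use the following condition at $\alpha$.

**(H$_s$)** For finite $s>2$, there is a polynomial $T$ of degree less than $s$ with $T'(\alpha)=0$, $T''(\alpha)>0$ and $|f(x)-T(x)|\le M|x-\alpha|^s$ near $\alpha$. For $s=\infty$, $f$ is analytic near $\alpha$, $f'(\alpha)=0$ and $f''(\alpha)>0$.

This holds at a nondegenerate minimizer of a $C^s$ function. Truncating the expansion shows that (H$_s$) implies (H$_{s'}$) for $2<s'<s$. For finite $s$ we write

$$m=\lceil s\rceil-1,\qquad \gamma=s-m\in(0,1].$$

Then $w_1=\dots=w_{m-1}=1$, $w_m=\gamma$, and the other weights vanish.

After division by $\tau$, the right side of equation (1) decreases strictly from $s-1>1$ to zero on $1<\tau<\infty$. It is continuous and nondecreasing in $s\in(2,\infty]$. Hence $\tau(p,s)$ is well defined, and is itself continuous and nondecreasing in $s$. For $s=\infty$, equation (1) reduces to $\tau^2=p\tau+1$.

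The interpolation iteration has a parameter $\sigma\in(2,\infty]$, the presumed smoothness. Given a triple of width $W=c-a$, define

$$\rho_1=4^{p+2}W,\qquad \ell=\sqrt{\rho_1},\qquad Q_n=\ell\prod_{j=1}^{n-1}(\rho_{n-j}/\ell)^{w_j(\sigma)},$$

$$\rho_{n+1}=\begin{cases}\min\{\rho_n/4,\;Q_n\}&\text{if } n\ge3 \text{ and } p \text{ divides } n,\\ \rho_n/4&\text{otherwise.}\end{cases} \tag{2}$$

We evaluate $f$, $p$ points at a time, at $t_i=z+(-1)^i\rho_i$. The center $z$ is initially $b$, and is later found by minimizing an interpolating polynomial. The radii are meant to stay somewhat larger than the error in $z$, so that the $t_i$ are well separated and alternate about $\alpha$. The next lemma gives the accuracy obtained from such points.

**Lemma 2**

If (H$_s$) holds at $\alpha$, there are constants $K\ge1$ and $\rho^*>0$ with the following property. Let $n\ge3$, and suppose that $\rho_1,\dots,\rho_n$ and $t_1,\dots,t_n$ satisfy

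$$\rho_1\le\rho^*,\qquad 0<\rho_{i+1}\le\rho_i/4,\qquad \tfrac34\rho_i\le|t_i-\alpha|\le\tfrac54\rho_i.$$

Then the $t_i$ are distinct. Let $P$ be the polynomial of degree less than $n$ that interpolates $f$ at these points, and let $J$ be a closed interval of length $\rho_n/2$ containing $\alpha$. Every minimizer $z$ of $P$ on $J$ satisfies

$$|z-\alpha|\le\rho_{n-1}\prod_{j=2}^{n-1}(K\rho_{n-j})^{w_j(s)}. \tag{3}$$

*Proof.* Put $y_j=t_{n-j}$ and $d_j=\rho_{n-j}$ for $0\le j<n$. Then $d_{j+1}\ge4d_j$, and

$$|y_i-y_j|\ge\tfrac13\max\{d_i,d_j\}\quad(i\ne j),\qquad |x-y_j|\le2d_j\quad\text{if }|x-\alpha|\le\tfrac34d_0. \tag{4}$$

Below, $C$ denotes constants independent of $n$ and of the points.

First let $s$ be finite. If $n<s$, we replace $s$ by $n$. This leaves inequality (3) unchanged and introduces only finitely many exponents. Thus we may assume that $n\ge s$, so interpolation reproduces $T$ and

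$$P-T=\sum_i(f-T)(y_i)\Lambda_i,\qquad \Lambda_i(x)=\prod_{j\ne i}\frac{x-y_j}{y_i-y_j}.$$

By inequalities (4), factor $j$ of $\Lambda_i$ is bounded on $J$ by

$$B_{ij}=6d_j/d_i\quad(j<i),\qquad B_{ij}=1+6d_i/d_j\quad(j>i),$$

and its derivative is bounded by $3B_{ij}/d_j$. Since $\sum_j3/d_j\le4/d_0$ and $\prod_{j>i}B_{ij}\le e^2$, we have

$$|(f-T)(y_i)\Lambda_i'(x)|\le\frac{C}{d_0}A_i\quad\text{on }J,\qquad A_i=d_i^{\,s}\prod_{j<i}\frac{6d_j}{d_i}.$$

Let $D=d_0d_1\cdots d_{m-1}d_m^{\gamma}$. For $i\le m$,

$$A_i=6^i d_0\cdots d_{i-1}d_i^{\,s-i}\le6^mD.$$

For $i>m$, the inequality $d_md_i^{\gamma-1}\le d_m^\gamma$ gives

$$A_i\le6^{m+1}D\prod_{m<j<i}\frac{6d_j}{d_i}\le6^{m+1}D\prod_{h=1}^{i-m-1}(6\cdot4^{-h}).$$

The last products have a finite sum over all $i>m$. Therefore

$$|P'-T'|\le CD/d_0=C\prod_{j=1}^{n-1}d_j^{\,w_j}\quad\text{on }J. \tag{5}$$

Now let $s=\infty$ and put $T=f$. Suppose that $f$ is analytic and bounded by $M$ on the closed disc of radius $R$ about $\alpha$, and take $\rho^*\le R/4$. With $\omega(x)=\prod_j(x-y_j)$, Hermite's formula is

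$$f(x)-P(x)=\frac1{2\pi i}\oint_{|\zeta-\alpha|=R}\frac{\omega(x)f(\zeta)}{\omega(\zeta)(\zeta-x)}\,d\zeta.$$

For complex $x$ with $|x-\alpha|\le3d_0/4$, it gives $|f-P|\le2M(4/R)^nd_0\cdots d_{n-1}$. Cauchy's estimate on discs of radius $d_0/4$ yields

$$|P'-T'|\le8M(4/R)^nd_1\cdots d_{n-1}\quad\text{on }J. \tag{6}$$

In either case, take $\rho^*$ so small that $T''\ge\mu:=T''(\alpha)/2$ on $J$. Since $z$ minimizes $P$ on an interval containing $\alpha$, we have $P'(z)(z-\alpha)\le0$. Consequently,

$$\mu(z-\alpha)^2\le T'(z)(z-\alpha)\le|T'(z)-P'(z)|\,|z-\alpha|.$$

Inequality (3) now follows from estimate (5) because $w_2>0$, and from estimate (6) because $n\le3(n-2)$. □

## 3. IMPLEMENTATION

For a fixed value of $\sigma$, the scheme consists of four steps.

**Algorithm 1**

*1. Initialization*

Set $W=c-a$, $z=b$ and $n=0$. Define the radii by equation (2) and go to step 2.

*2. Interpolation step*

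Set $t_i=z+(-1)^i\rho_i$ for $n<i\le n+p$. If one of these points lies outside $[0,1]$, or if $t_1,\dots,t_{n+p}$ are not distinct, go to step 4. Otherwise, evaluate $f$ at the $p$ new points, update the triple with each in turn, and increase $n$ by $p$. If now $n\ge3$, replace $z$ by the leftmost minimizer on $[z-\rho_n/4,\,z+\rho_n/4]$ of the polynomial interpolating $f$ at $t_1,\dots,t_n$. Go to step 3.

*3. Test bracket width*

If $n\ge4$ and $c-a>2\rho_{n-3}$, go to step 4. Otherwise, go to step 2.

*4. Golden section step*

Let $y$ be an endpoint of $[a,c]$ farthest from $b$. Evaluate $f$ at $\beta=b+(y-b)(3-\sqrt5)/2$, update the triple, and go to step 1.

An *iteration* is an execution of step 2 or step 4 in which $f$ is evaluated, and only such executions are counted as steps below. A *run* extends from an initialization through the next golden section step, if there is one. No evaluation is made outside the initial interval.

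When the smoothness is unknown, we lower $\sigma$ after each unsuccessful run and occasionally raise it again.

**Algorithm 2**

Apply steps 1–4 in stages $j=1,2,\dots$. Stage $j$ has $j^3$ iterations, and its last iteration is forced to be a golden section step. Its first run uses $\sigma=2+j$. For each later run of the stage, $\sigma$ is replaced by $\max\{\sigma-1/j,\,2+1/j\}$.

## 4. CONVERGENCE

Let $[a_k,c_k]$ be the bracketing interval after $k$ iterations, $b_k$ the middle point of the triple, and $W_k=c_k-a_k$. A run that has made $N\ge5$ interpolation steps passed the test in step 3 with $n=p(N-1)$. Since $p(N-1)-3\ge p(N-5)+1$, its current bracket satisfies

$$c-a\le2\rho_{p(N-5)+1}. \tag{7}$$

We first establish global convergence.

**Theorem 1**

There are absolute constants $C$ and $\lambda<1$ such that both algorithms give $W_k\le C\lambda^k$ for every $f$ and every initial bracketing triple. If $f$ is $C^2$ near the common point $\alpha$ of the brackets, then $f'(\alpha)=0$ and $f''(\alpha)\ge0$.

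*Proof.* A golden section point is at distance at least $0.19(c-a)$ from both endpoints. A later bracket that does not contain it in its interior therefore has width at most $0.81(c-a)$. Let $\beta$ and $\beta'$ be successive golden section points. If $\beta$ is still interior after $\beta'$ has been processed, then by Lemma 1 it was the middle point when $\beta'$ was chosen. In that case $\beta'\ne\beta$, and $\beta'$ is not interior. Hence every two golden section steps, together with the iterations between them, multiply the width by at most $0.81$.

By inequality (7), a run with $N\ge8$ interpolation steps multiplies the width by at most $32\cdot4^{-p(N-6)}\le2^{9-N}$. The bound $2^{9-N}$ is trivial for $N<8$. If the first $k$ iterations include $g$ golden section steps, they involve at most $g+1$ runs, so

$$W_k\le\min\{0.9^{\,g-1},\;2^{10g+9-k}\}.$$

Use the first bound when $g\ge k/11$ and the second otherwise. The last assertion follows from Lemma 1. □

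The rate is derived from two lemmas. The first shows that a run started near $\alpha$ does not fail. The second shows that every run is fast for as long as it lasts.

**Lemma 3**

Suppose that (H$_s$) holds at the limit $\alpha$, and let $2<\sigma_0\le s$. There is $\varepsilon_0>0$ such that a run with $\sigma_0\le\sigma\le s$ and starting width $W\le\varepsilon_0$ is never sent to step 4 by step 2 or step 3.

*Proof.* By (H$_s$), $\alpha$ is a strict local minimizer. If it were 0 or 1, it would be an endpoint of every bracket. We would then have $f(b_k)\le f(\alpha)$ with $b_k\ne\alpha$ and $b_k\to\alpha$, which is impossible. Thus $0<\alpha<1$.

Put $\gamma_0=w_2(\sigma_0)>0$. Choose $\varepsilon_0$ so that $W\le\varepsilon_0$ implies

$$\rho_1\le\rho^*,\qquad[\alpha-2\rho_1,\alpha+2\rho_1]\subset[0,1],\qquad(K\ell)^{\gamma_0}\le4^{-p-1}.$$

Note that $\rho_i/\ell\le\ell<1$ for all $i$. Let $n_0$ be the least multiple of $p$ that is at least 3. Then $n_0\le p+2$.

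We claim that $\rho_{n+1}=Q_n$ for $n=n_0,n_0+p,\dots$. For the first of these indices,

$$Q_{n_0}\le\rho_{n_0-1}\ell^{\gamma_0}=4\rho_{n_0}\ell^{\gamma_0}\le\rho_{n_0}/4.$$

Suppose that $\rho_{n+1}=Q_n$. Each factor of $Q_{n+p}$ is at most the corresponding factor of $Q_n$, and the additional factors are at most one. Retaining only the gain from $j=1$, we obtain

$$Q_{n+p}\le\frac{\rho_{n+p-1}}{\rho_{n-1}}Q_n\le4^{-p}\rho_{n+1}=\rho_{n+p}/4.$$

This proves the claim.

Next we show that the center $z$ used to form $t_i$ satisfies

$$|z-\alpha|\le\rho_i/4. \tag{8}$$

For $i\le n_0$, the center is the starting middle point, and $|z-\alpha|\le W\le\rho_i/4$. Suppose that inequality (8) holds for all $i\le n$, where $n\ge n_0$ is a multiple of $p$. Lemma 2 then applies to the interval used in step 2. Since $w_j(s)\ge w_j(\sigma)$ and $w_2(s)\ge\gamma_0$, the new center satisfies

$$|z-\alpha|\le\rho_{n-1}\prod_{j=2}^{n-1}(K\ell)^{w_j(s)}(\rho_{n-j}/\ell)^{w_j(s)}\le(K\ell)^{\gamma_0}Q_n\le4^{-p}\rho_{n+1}=\rho_{n+p}/4.$$

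This gives inequality (8) for the next $p$ indices.

It follows that the $t_i$ are distinct points of $[0,1]$, that $|t_i-\alpha|\le5\rho_i/4$, and that $t_i-\alpha$ has sign $(-1)^i$. Of the points $t_{n-3},\dots,t_n$, two lie on each side of $\alpha$. The bracket contains $\alpha$ and has only one evaluated point in its interior, so it cannot extend beyond $t_{n-3}$ or $t_{n-2}$. Hence

$$c-a\le\tfrac54(\rho_{n-3}+\rho_{n-2})<2\rho_{n-3},$$

and the test in step 3 is passed. □

**Lemma 4**

Let $2<\sigma_0\le\infty$ and $\tau=\tau(p,\sigma_0)$. There is $\kappa\in(0,1]$, depending only on $p$ and $\sigma_0$, with the following property. For any $f$, if a run with $\sigma\ge\sigma_0$ starts with width $W$ and makes $N\ge0$ interpolation steps, then the resulting width $W'$ satisfies

$$W'\le W^{\kappa\tau^N}.$$

*Proof.* We take $\kappa\le\tau^{-4}$, which settles $N\le4$. Let $N\ge5$. The points $t_1,t_2\in[0,1]$ have the same center, so $5\rho_1/4\le1$. Define

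$$E_i=\log(\ell/\rho_{p(i-1)+1}),\qquad i\ge1.$$

This sequence increases, and $E_1=\frac12\log(1/\rho_1)\ge\frac12\log(5/4)$. Since $\log(1/W)=2E_1+(p+2)\log4$, we have $E_1\ge C^{-1}\log(1/W)$, where $C$ depends only on $p$.

Write $w_j=w_j(\sigma_0)$. For $i\ge3$, the inequality $\rho_{pi+1}\le Q_{pi}$ gives

$$E_{i+1}\ge\sum_{j=1}^{pi-1}w_jE_{i-\lfloor j/p\rfloor}.$$

Set $u_i=\tau^i+B$, where $B=p\tau/((\tau-1)w_2)$. By equation (1),

$$\sum_{j=1}^{pi-1}w_ju_{i-\lfloor j/p\rfloor}\ge\tau^{i+1}-\frac{p\tau}{\tau-1}+(1+w_2)B=u_{i+1}.$$

The inequality $E_i\ge E_1u_i/u_3$ holds for $i\le3$, and hence by induction for all $i$. For a sufficiently small $\kappa$, inequality (7) now gives

$$W'\le2\exp(-E_{N-4})\le2W^{2\kappa\tau^N}.$$

Multiply this by $W'\le W\le1/2$ and take square roots. □

**Theorem 2**

Let $p\ge1$, $2<s\le\infty$ and $\tau=\tau(p,s)$. If Algorithm 1 is used with $\sigma=s$ and (H$_s$) holds at its limit, then there are constants $q$ and $r>1$ such that $W_k\le q/r^{\tau^k}$ for every $k$. These constants depend only on $p$, $s$ and the number $\varepsilon_0$ of Lemma 3.

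*Proof.* Take $\sigma_0=s$, and assume that $\varepsilon_0\le1/64$. Theorem 1 provides $k_0$, depending only on $\varepsilon_0$, with $W_{k_0}\le\varepsilon_0$. Consider the run containing iteration $k_0+1$. Either it starts with width $W_{k_0}$, or it has already evaluated $f(t_1)$, in which case $\rho_1<1$. In both cases its starting width is at most $1/64$.

If this run ends, the next one never ends, by Lemma 3. For $k>k_0$, these one or two runs have therefore made at least $k-k_0-1$ interpolation steps in total by the end of iteration $k$. Applying Lemma 4 to each gives

$$W_k\le64^{-\kappa^2\tau^{k-k_0-1}}.$$

Take $r=64^{\kappa^2\tau^{-k_0-1}}$. The choice $q=64$ also covers $k\le k_0$. □

**Theorem 3**

Let $p\ge1$ and $2<s\le\infty$. If (H$_s$) holds at the limit of Algorithm 2, then

$$\liminf_{k\to\infty}\,(\log1/W_k)^{1/k}\ge\tau(p,s).$$

For the conclusion with $s=\infty$, it suffices that (H$_s$) hold for every finite $s$.

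*Proof.* Let $s$ be finite and fix $\sigma_0\in(2,s)$. For all large $j$, stage $j$ starts with width less than $\min\{\varepsilon_0,1\}$, and one of the values $2+i/j$, $1\le i\le j^2$, lies in $[\sigma_0,s]$. If that value is reached, Lemma 3 shows that its run lasts until the stage ends. Such a stage thus contains at most $j^2$ runs, all with $\sigma\ge\sigma_0$.

The quantity $\Phi_k=\log\log(1/W_k)$ is nondecreasing. By Lemma 4, the first $N$ interpolation steps of any of these runs increase it by at least $N\log\tau(p,\sigma_0)+\log\kappa$. If iteration $k$ is in stage $j$, then $k\ge(j-1)^4/4$. The number of runs so far, and hence of golden section steps, is therefore $O(j^3)=O(k^{3/4})$. Summing over the runs,

$$\Phi_k\ge k\log\tau(p,\sigma_0)-O(k^{3/4}).$$

Divide by $k$, let $k\to\infty$, and then let $\sigma_0\to s$. The case $s=\infty$ follows by letting $s$ increase. □

## 5. OPTIMALITY

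Fix $p\ge1$ and $2<s\le\infty$, and let $I=[-1,1]$. For finite $s$, let $\|g\|$ be the largest of the maximum norms on $I$ of the derivatives of orders $0,\dots,\lfloor s\rfloor$ and, if $s$ is not an integer, the $\gamma$-Hölder constant of $g^{(m)}$. For $s=\infty$, let $\|g\|$ be the maximum of $|g|$ on the complex disc $|\zeta|\le3$, and put $m=2$.

Let $\mathcal F_s$ consist of the real functions on $I$, of class $C^s$ for finite $s$ and entire for $s=\infty$, that satisfy $\|f-x^2\|\le1/2$. Each member has $3/2\le f''\le5/2$ on $I$, a unique minimizer $\alpha\in[-1/4,1/4]$, and the bracketing triple $(-1,0,1)$.

A *$p$-point method* selects $p$ points of $I$ in each iteration, receives the values of $f$ there, and reports an estimate $x_k\in I$ after $k$ iterations. Its choices are arbitrary measurable functions of all earlier data and of a random seed. We also allow Hermite data: a point selected $i$ times in all reveals the derivatives of every order less than $\min\{i,s\}$.

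We give the method, free of charge, the values at a fixed list $X_0$ of $m+1$ distinct points in $[1/2,1]$. Let $X_k$ be this list together with the points of the first $k$ iterations, counted with repetition.

The test function is

$$f(x)=x^2+\sum_\nu\xi_\nu\phi_\nu(x), \tag{9}$$

where the $\xi_\nu$ are standard normal variables, independent of each other and of the seed. For $s=\infty$, the $\phi_\nu$ are $\eta x^j/j!$, $j\ge0$. For finite $s$, fix a smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. The $\phi_\nu$ are then

$$\eta\,(l+1)^{-2}\,2^{-ls}\,(2^lx-i)^j\,\chi(2^lx-i),\qquad l\ge0,\quad|i|\le2^l,\quad0\le j\le m, \tag{10}$$

with integer indices. The constant $\eta>0$ is chosen next.

For fixed $l$, the supports of the functions (10) have bounded overlap. Their contribution to the series (9) therefore has norm at most $C\eta(l+1)^{-2}\max|\xi_\nu|$. The maximum is over $O(2^l)$ variables, so its mean is $O(\sqrt{l+1})$. Hence the series converges in norm almost surely, and $\mathbb E\|f-x^2\|\le C\eta$. The same conclusions hold for $s=\infty$, where the sum is almost surely entire. We fix $\eta$ so small that

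$$\mathbb E\|f-x^2\|\le\tfrac14,\qquad\sum_\nu\phi_\nu'(y)^2\le1,\qquad\sum_\nu\phi_\nu''(y)^2\le1\quad(y\in I). \tag{11}$$

The event $f\in\mathcal F_s$ has probability at least $1/2$. Let $\pi_s$ be the distribution of $f$ conditioned on this event.

Each datum $f^{(j)}(x)$ corresponds to the vector $(\phi^{(j)}_\nu(x))_\nu\in\ell^2$. For a list $X$, let $U(X,y)$ be the distance from $(\phi'_\nu(y))_\nu$ to the span of the vectors corresponding to the data on $X$. By inequalities (11),

$$U(X,y)\le1,\qquad|U(X,y)-U(X,y')|\le|y-y'|. \tag{12}$$

Call a finite sum $g=\sum u_\nu\phi_\nu$ *admissible* if $\sum u_\nu^2\le1$ and all its data on $X$ vanish. The Cauchy–Schwarz inequality gives $U(X,y)\ge|g'(y)|$ for admissible $g$.

Our first lemma bounds $U$ from below. The ratio $\Delta/d_0$ accounts for cancellation.

**Lemma 5**

Let $y\in I$, and let $X$ have $n\ge m+1$ entries $y_0,\dots,y_{n-1}\in I$, ordered so that the distances $d_j=|y-y_j|$ are nondecreasing. Let $\omega$ be the monic polynomial with zeros $y_0,\dots,y_{m-1}$ if $s$ is finite, and $y_0,\dots,y_{n-1}$ if $s=\infty$. If the distance $\Delta$ from $y$ to the nearest zero of $\omega\omega'$ is positive, then

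$$U(X,y)\ge\frac{\exp(-Cn^2)}{(1+\log(2/d_0))^2}\;\frac{\Delta}{d_0}\;\prod_{j=1}^{n-1}d_j^{\,w_j},$$

where $C$ depends only on $s$.

*Proof.* The function $\psi=\omega'/\omega$ is a sum of terms $1/(x-y_j)$. On $|x-y|\le\Delta/2$ it has no zero or pole. Since $\Delta\le d_0$, on this interval we have

$$-\psi'(x)\ge(x-y_0)^{-2}\ge4/(9d_0^2).$$

Integrating from $y$ in the direction in which $|\psi|$ decreases gives $|\psi(y)|\ge2\Delta/(9d_0^2)$. Thus

$$|\omega'(y)|\ge\frac{2\Delta}{9d_0}\prod_{1\le j<\deg\omega}d_j. \tag{13}$$

If $s=\infty$, the coefficients of $\omega$ have absolute sum at most $2^n$. Hence $g=\eta\omega/(2^nn!)$ is admissible, and the result follows.

If $s$ is finite, choose $h=2^{-l}$ with $d_m/6<h\le d_m/3$, and let $i$ be an integer nearest to $y/h$. Then $l\ge0$ and $|i|\le2^l$. Define

$$g(x)=8^{-m}\eta\,(l+1)^{-2}h^{\gamma}\,\omega(x)\,\chi(x/h-i).$$

As a polynomial in $x/h-i$, the function $h^{-m}\omega$ is monic and has zeros of modulus less than 7. Its coefficients therefore have absolute sum at most $8^m$. Thus $g$ is a combination of the functions (10) with $\sum u_\nu^2\le1$.

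The support of $g$ lies within $5h/2<d_m$ of $y$. All copies of an entry closer to $y$ than $d_m$ occur among $y_0,\dots,y_{m-1}$, so $g$ vanishes there to the required multiplicity. Hence $g$ is admissible. The cutoff equals one near $y$, so

$$|g'(y)|=8^{-m}\eta(l+1)^{-2}h^\gamma|\omega'(y)|.$$

Now use inequality (13), $h>d_m/6$ and $l+1\le C(1+\log(2/d_0))$. □

We next show that a method cannot aim either a node or a point of cancellation much more accurately than $U$ permits. Let $Y_k\subset I$ consist of $x_k$, the entries of $X_{k+1}$, and the zeros of $\omega'$ for the following polynomials $\omega$. For finite $s$, take all monic polynomials whose zeros are $m$ entries of $X_{k+1}$. For $s=\infty$, take the one whose zeros are all the entries. The set $Y_k$ has at most $C(k+1)^m$ elements. It is determined by the seed and the data on $X_k$.

**Lemma 6**

Let $0<\delta<1$. There is $C=C(p,s,\delta)$ such that, for every $p$-point method and for $f$ drawn from $\pi_s$, the following holds with probability at least $1-\delta$:

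$$|y-\alpha|\ge\frac{U(X_k,\alpha)}{C(k+1)^{m+2}}\quad\text{for all }k\ge0\text{ and }y\in Y_k. \tag{14}$$

*Proof.* Consider first the unconditioned function (9). Given the seed and the data on $X_k$, the variables $\sum u_\nu\xi_\nu$, $u\in\ell^2$, are jointly normal. The variance of each is the squared distance from $u$ to the span of the data vectors. This standard fact (see Ref. [14, Chap. 6]) follows by induction on $k$ from the formula for conditioning normal variables, since the next data vectors are fixed once the past is given.

In particular, for $y\in Y_k$, the variable $f'(y)$ is conditionally normal with standard deviation $U(X_k,y)$. Whatever its mean, the event

$$|f'(y)|<3\theta_kU(X_k,y)$$

has probability at most $3\theta_k$. Take $\theta_k=\delta/(C_1(k+1)^{m+2})$, with $C_1\ge1$ so large that the union of these events over all $k$ and $y$ has probability at most $\delta/2$. After conditioning on $f\in\mathcal F_s$, the union has probability at most $\delta$.

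Outside this union, the bound $|f''|\le3$ and inequalities (12) give

$$|y-\alpha|\ge\theta_kU(X_k,y)\ge\theta_k\bigl(U(X_k,\alpha)-|y-\alpha|\bigr).$$

Hence $|y-\alpha|\ge\theta_kU(X_k,\alpha)/2$. □

**Theorem 4**

Let $p\ge1$, $2<s\le\infty$, $\tau=\tau(p,s)$ and $0<\delta<1$. There is $C=C(p,s,\delta)$ such that, for every $p$-point method and for $f$ drawn from $\pi_s$, with probability at least $1-\delta$,

$$|x_k-\alpha|\ge\exp(-C\tau^k)\quad\text{for every }k\ge0.$$

In particular, convergence with root order greater than $\tau$ has probability zero.

*Proof.* Assume inequality (14). Throughout, constants depend only on $p$, $s$ and $\delta$. Put

$$S_k=\log\bigl(2/U(X_k,\alpha)\bigr)>0.$$

Let $L_{k,0}\ge L_{k,1}\ge\dots\ge0$ be the numbers $\log(2/|y-\alpha|)$, $y\in X_k$, followed by zeros. Since $X_0\subset[1/2,1]$ and $\alpha\le1/4$, Lemma 5 gives $S_0\le C$, and also $L_{0,0}\le C$.

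Suppose that $S_k$ is finite, and consider Lemma 5 with $X=X_{k+1}$ and $y=\alpha$. The zeros of $\omega\omega'$ belong to $Y_k$, so inequality (14) gives

$$L_{k+1,0}\le\log(2/\Delta)\le S_k+C(k+1). \tag{15}$$

Define $w_0=-1$. Taking logarithms in Lemma 5, we obtain

$$S_{k+1}\le S_k+\sum_{j\ge0}w_jL_{k+1,j}+2\log(1+S_k)+C(k+1)^2. \tag{16}$$

In particular, all these quantities are finite. Since an iteration adds only $p$ entries to the list,

$$L_{k+1,j+p}\le L_{k,j}\qquad(j\ge0). \tag{17}$$

We combine the present accuracy with the stored points by setting

$$V_k=S_k+\sum_{j\ge0}v_jL_{k,j},\qquad v_j=\sum_{i\ge1}w_{j+ip}\,\tau^{-i}\ge0.$$

The definition of $v_j$ and equation (1) imply that

$$w_{j+p}+v_{j+p}=\tau v_j,\qquad\sum_{j=0}^{p-1}(w_j+v_j)=\tau-1.$$

The coefficients $w_j+v_j$ are nonnegative for $j\ge1$, and $L_{k+1,j}\le L_{k+1,0}$. Hence, by inequality (15),

$$\sum_{j=0}^{p-1}(w_j+v_j)L_{k+1,j}\le(\tau-1)L_{k+1,0}\le(\tau-1)S_k+C(k+1).$$

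By inequality (17),

$$\sum_{j\ge p}(w_j+v_j)L_{k+1,j}\le\tau\sum_{j\ge0}v_jL_{k,j}.$$

Combining these two estimates with inequality (16) yields

$$V_{k+1}\le\tau V_k+2\log(1+V_k)+C(k+1)^2,\qquad V_0\le C. \tag{18}$$

Since $\log(1+V_k)\le V_k$, the sequence grows at most exponentially, and so $\log(1+V_k)\le C(k+1)$. Inserting this in inequality (18) gives $V_{k+1}\le\tau V_k+C(k+1)^2$. The series $\sum(k+1)^2\tau^{-k}$ converges, and therefore $S_k\le V_k\le C\tau^k$. The theorem follows from inequality (14) with $y=x_k$. □

## 6. CONCLUDING REMARKS

On $\mathcal F_s$, the constants and the neighborhood in (H$_s$) can be chosen uniformly, the coefficients of the expansion are bounded, and $\alpha$ stays away from the endpoints. The number $\varepsilon_0$ of Lemma 3, and with it the constants of Theorem 2, can therefore be taken independent of $f$. Together with Theorem 4, this shows that the least number of iterations needed to locate the minimizer of every $f\in\mathcal F_s$ within $\varepsilon$ is

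$$\frac{\log\log(1/\varepsilon)}{\log\tau(p,s)}+O(1)\qquad(\varepsilon\to0).$$

The count is the same for randomized methods that must succeed with probability $2/3$, as one sees by taking $\delta=1/2$. It is also the same when Hermite data are allowed, each derivative value being counted as one evaluation. The theorem does not cover methods that obtain $f'(x)$ without paying for $f(x)$.

Table 1 lists some values of the optimal order. For $p\ge s$, equation (1) gives $\tau=s-1$, so processors beyond the first $\lceil s\rceil$ do not increase it.

Table 1. The optimal order $\tau(p,s)$

| $p$ | $s=3$ | $s=4$ | $s=5$ | $s=6$ | $s=\infty$ |
|---|---|---|---|---|---|
| 1 | 1.325 | 1.466 | 1.534 | 1.570 | 1.618 |
| 2 | 1.618 | 2 | 2.148 | 2.270 | 2.414 |
| 3 | 2 | 2.414 | 2.732 | 3 | 3.303 |
| 4 | 2 | 3 | 3.303 | 3.562 | 4.236 |

These results count function evaluations only. The work of minimizing the interpolating polynomial is not charged, rounding errors are not analyzed, and the numerical constants in the algorithms were chosen to simplify the proofs. For Algorithm 2 we have proved the optimal root order, but not the sharper estimate of Theorem 2.

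## REFERENCES

1. N. Ghosh and W. W. Hager, A derivative-free bracketing scheme for univariate minimization. *Computers Math. Applic.* **20**(2), 23–34 (1990).
2. R. P. Brent, *Algorithms for Minimization without Derivatives*. Prentice-Hall, Englewood Cliffs, N.J. (1973).
3. A. Tamir, Line search techniques based on interpolating polynomials using function values only. *Mgmt Sci.* **22**, 576–586 (1976).
4. A. Tamir, Rates of convergence of a one-dimensional search based on interpolating polynomials. *J. Optimiz. Theory Applic.* **27**, 187–203 (1979).
5. J. Barzilai and A. Ben-Tal, Nonpolynomial and inverse interpolation for line search: synthesis and convergence rates. *SIAM J. Numer. Analysis* **19**, 1263–1277 (1982).
6. S. Cassel, Self-accelerating root search and optimisation methods based on rational interpolation. Preprint, arXiv:2008.04338.
7. W. L. Miranker, Parallel methods for approximating the root of a function. *IBM J. Res. Develop.* **13**, 297–301 (1969).
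8. J. R. Rice, Matrix representations of nonlinear equation iterations—application to parallel computation. *Math. Comput.* **25**, 639–647 (1971).
9. G. Alefeld and F. A. Potra, Some efficient methods for enclosing simple zeros of nonlinear equations. *BIT* **32**, 334–344 (1992).
10. I. F. D. Oliveira and R. H. C. Takahashi, An enhancement of the bisection method average performance preserving minmax optimality. *ACM Trans. Math. Software* **47**, Article 5 (2020).
11. R. P. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding. *Numer. Math.* **20**, 327–341 (1973).
12. J. Wang, H. Chen and Y. Xia, Minimax-optimal root finding for monotone concave functions. Preprint, arXiv:2612.46638.
13. E. Novak, K. Ritter and H. Woźniakowski, Average-case optimality of a hybrid secant-bisection method. *Math. Comput.* **64**, 1517–1539 (1995).
14. J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*. Academic Press, New York (1988).
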